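# HOW LARGE A LIBRARY CAN A GROUP REWARD BUILD?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model can be trained to write a library of heuristics by sampling a group of $n$ rules and crediting each for what it adds. Existing credits aim at sets no larger than the group. We determine how far a reward can go when the library holds $K$ rules. For noiseless verdicts and $K\ge6$, a signed credit on groups of $\lceil\frac\pi2\sqrt K\rceil$ rules gives every stationary writer the ratio $1-(1-1/K)^K$, the best possible for independent samples. Over $T$ generations that admit sampled rules, the Shapley credit guarantees $\Theta(nT^2/K)$ of the optimum and the signed credit $\Theta(n^2T^2/K)$, as long as $n\ge2$ and these fractions are at most one. Our main theorem covers noisy verdicts and every learner that sees only the verdicts of $n$ rules on $j$ independent windows for each of $M$ goals. Suppose that some library surely meets a third of the goals, that there are $N\ge K^2$ candidate rules, and that $M$ exceeds a fixed polynomial in $N$. Then the best value a learner can guarantee under an ideal selector is
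$$\Theta\Big(\min\Big\{\frac{n^2}{K},\ \frac{n\log M}{K},\ K^{-1/j}\Big\}\Big),$$
and an explicit on-policy credit attains it.

## 1 INTRODUCTION

One heuristic rarely serves every goal of a scheduler, so systems keep a library of rules and select one for each goal. RuleForge (Anonymous, 2027) trains a language model to write such a library. It samples a group of rules, checks them in a simulator and gives each its Shapley share of what the group adds. Its authors show that every semivalue credit ascends a weighted sum of the expected gains of one to $n$ samples, and they compare credits inside this family.

That analysis leaves two gaps. The library can be much larger than a group, and a group never displays the value of a whole library. The reward also counts a goal as met when some rule happened to meet it on a recorded window, while the selector must commit before the next window arrives. A reward that pays for luck can fill the library with rules that no selector can use.

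How good a library can any reward guarantee? We answer this question up to constant factors and make three contributions.

- A credit that trains for libraries quadratically larger than its groups. It splits each goal's payment equally, as the Shapley credit does, but lets the payment change sign with the number of rules that meet the goal. For noiseless verdicts, groups of eight give stationary writers the optimal ratio for libraries of 6 to 26 rules (Theorem 1).
- Tight guarantees over generations for noiseless verdicts and stationary writers. For both this credit and the Shapley credit, the library size a loop can serve grows with the square of the number of generations (Theorem 2).
- Matching upper and lower bounds over all learners that work from verdicts, under the assumptions in the abstract (Theorem 3). With one window per goal, none of them beats a single good rule by more than a constant factor in the worst case.

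## 2 PROBLEM STATEMENT

There are $N\ge K$ candidate *rules*. A *goal* $g$ is drawn from a distribution and stands for everything the selector knows before a rule runs. Given $g$, *windows* $x$ are drawn independently from a distribution that depends on $g$. One *evaluation* returns a verdict $v(r,g,x)\in\{0,1\}$. The verdicts of different rules on one window may depend on each other in any way. Let $\mu_r(g)=\mathbb E_x\,v(r,g,x)$. An ideal selector runs the library rule most likely to succeed, so a library $L$ has *value*
$$V(L)=\mathbb E_g\max_{r\in L}\mu_r(g).$$
We use two benchmarks,
$$\mathrm{OPT}=\max_{|O|=K}V(O),\qquad \mathrm{OPT}_1=\max_{|O|=K}\ \Pr_g\big[\mu_r(g)=1\text{ for some }r\in O\big].$$
The second counts the goals a library meets *surely*.

An instance is *noiseless* if every $\mu_r(g)$ is 0 or 1. The two benchmarks then agree, and $V$ is RuleForge's library oracle. Results for noiseless instances also cover graded values $\mathbb E_g\max_{r\in L}s(r,g)$ with $s\in[0,1]$. To see this, replace $g$ by a pair $(g,z)$ with $z$ uniform on $[0,1]$, which $r$ meets when $s(r,g)\ge z$.

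**Writers and credits.** A *writer* is a distribution $\pi$ on rules, and $J_K(\pi)$ is the expected value of $K$ independent samples from it. A *credit* assigns numbers $A_1,\dots,A_n$ to a group $r_1,\dots,r_n$ of independent samples. Its *expected credit* $u_r(\pi)$ is defined by
$$\mathbb E\sum_i A_i\,\mathbf 1[r_i=r]=\pi_r\,u_r(\pi),$$
and by continuity at $\pi_r=0$. The expected policy-gradient update is then $\sum_r u_r\nabla\pi_r$. Write $\bar u=\sum_r\pi_ru_r$. A writer is *stationary* if $u_r\le\bar u$ for every rule $r$. For continuous $u$ such a writer exists by Kakutani's theorem. The *regret* against a set $O$ of $K$ rules is
$$\mathrm{reg}_O(\pi)=\frac1K\sum_{r\in O}u_r(\pi)-\bar u(\pi),$$
which is at most zero for a stationary writer.

**Learners.** An $(n,j,M)$-*learner* receives $M$ independent goals in turn, each with $j$ windows. For each goal it picks up to $n$ rules, one after another, and sees their verdicts on these windows. It sees nothing else about the goal. It then outputs at most $K$ rules. It may be randomized and fully adaptive, and its computation is unlimited.

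## 3 SIGNED CREDITS

**Pot credits.** Take a noiseless instance. In a *pot credit*, a goal met by exactly $k$ members of the group pays a pot $d_k$, with $d_0=0$, and those members split it equally. Payments are averaged over goals. Let $p_g$ be the probability that a sampled rule meets $g$, and let
$$D(p)=\sum_{k}d_k\binom nk p^k(1-p)^{n-k}.$$
Every polynomial of degree at most $n$ with $D(0)=0$ arises in this way. Given which members meet $g$, each of them equals a given rule $r$ that meets $g$ with probability $\pi_r/p_g$. Hence
$$u_r=\mathbb E_g\Big[\mathbf 1[r\text{ meets }g]\,\frac{D(p_g)}{p_g}\Big],\qquad \bar u=\mathbb E_g\,D(p_g).\tag{1}$$
We call $R=D'(0)$ the *reach* and $\omega(p)=D(p)/(Rp)$ the *weight*, so $\omega(0)=1$.

The Shapley credit has $d_k=1$ for $k\ge1$, so $D(p)=1-(1-p)^n$ and $R=n$. A semivalue that puts probability $q_k$ on coalitions of size $k$ has $\omega(p)=\sum_{k<n}q_k(1-p)^k$. This family includes the per-sample, leave-one-out and best-of-$k$ credits. By Proposition 1 of Anonymous (2027), centering a semivalue credit gives the expected update of a multiple of another one. The centered Shapley credit acts as the Shapley credit on $n-1$ rules.

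**The Chebyshev credit.** Let $C_n$ be the Chebyshev polynomial of degree $n$. We take
$$D_n(p)=\frac{1-C_n(1-2p)}2=\sin^2\big(n\arcsin\sqrt p\big),\qquad d_k=\frac12\Bigg(1-(-1)^k\frac{\binom{2n}{2k}}{\binom nk}\Bigg).$$
The pots come from expanding $\cos2n\varphi$ in $p=\sin^2\varphi$ and $1-p$. For $n=8$ they are
$$8,\ -32,\ 72,\ -\tfrac{640}7,\ 72,\ -32,\ 8,\ 0 .$$
A goal still pays between 0 and 1 in expectation, but the reach is now $n^2$.

**The knockout credit.** With noisy verdicts the credit must also tell skill from luck. Algorithm 1 does this in a tournament of $h$ rounds among $2^h\le n$ samples. The first $h-a$ rounds are *plain* and the last $a$ are *signed*. Let $R_0=1$, and let $R_k=2R_{k-1}$ after a plain round and $R_k=4R_{k-1}$ after a signed one. The reach is $R=R_h=2^{h+a}$, and we require $R\le K^{1-1/j}$. For $h\ge1$ this forces $j\ge2$, and we set
$$\tau=\min\{j-1,h\},\qquad \tau_k=\big\lceil\tau\log R_k/\log R\big\rceil .$$

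---
**Algorithm 1** The knockout credit on one goal with windows $x_1,\dots,x_j$.

1. Sample $2^h$ entrants from the writer and give each weight 1.
2. For round $k=1,\dots,h$:
   - Set an entrant's weight to 0 unless its rule meets the goal on all of $x_1,\dots,x_{\tau_k}$.
   - Pair the entrants in a fixed order. Let a pair have weights $w$ and $w'$.
   - In a plain round, the first entrant advances if $w=1$, and otherwise the second advances. It keeps its weight.
   - In a signed round, the first entrant advances with weight $4w(1-w')$.
3. Credit the last entrant with its weight times its verdict on the unused window $x_j$. All other samples get 0.
---

Since $\tau\le\log_2R$, each round adds at most two windows. The number of entrants halves in each round, so a goal costs fewer than $4n$ evaluations, whatever $j$ is.

## 4 GUARANTEES

**Groups of order $\sqrt K$ give the optimal ratio.**

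**Theorem 1** *Let $K\ge6$ and $\beta=K\sin^2(\pi/2n)\le1$, which holds when $n\ge\frac\pi2\sqrt K$. On every noiseless instance, every stationary writer of the pot credit $D(p)=D_n(\beta p)$ has*
$$J_K(\pi)\ge\big(1-(1-1/K)^K\big)\,\mathrm{OPT}.$$
*On an arbitrary instance, the same credit applied to the mean verdict over $j$ windows loses at most a further $\sqrt{\ln K/(2j)}$.*

No writer does better when the instance has just $K$ rules that meet disjoint goals of equal mass. The Shapley credit can do much worse. Give one rule a private goal of mass $n$ and each of $K-1$ other rules a private goal of mass 1, up to normalization. By Equation 1 the writer that always returns the first rule is stationary, and its ratio is $n/(n+K-1)$. For $n=8$ and $K=24$ this is 0.26, while Theorem 1 gives more than 0.63.

**Generations also count quadratically.** Consider a loop that starts from the empty library. In each of $T$ generations it takes any stationary writer for the credit restricted to the goals the library misses. It then admits $\lfloor K/T\rfloor$ independent samples from that writer. Let $L_T$ be the final library.

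**Theorem 2** *Let $n\ge2$.*

*(a) Use the Shapley credit, with $R=n$, or the Chebyshev credit, with $R=n^2$. If $RT^2\le K$, then on every noiseless instance*
$$\mathbb E\,V(L_T)\ge2^{-10}\,\frac{RT^2}{K}\,\mathrm{OPT}.$$

*(b) Let $b$ be a positive integer, and let each generation use a pot credit with $R>0$ and $1-bp\le\omega(p)\le1$. There is a noiseless instance on which $V(L_T)\le(8bT^2/K)\,\mathrm{OPT}$ for all stationary writers and any admission from their supports. One can take $b=n$ for every semivalue credit, and $b=2n^2$ whenever $|\omega|\le1$.*

The Shapley credit is thus optimal among semivalues up to a constant, and signed pots gain a factor of order $n$ over all of them. Per-sample credit guarantees no more than $T/K$. On $K$ rules with private goals of distinct and nearly equal masses, its stationary writer returns only the best remaining rule.

**The knockout credit is optimal among all learners.** Let $\mathrm{Val}$ be the supremum, over $(n,j,M)$-learners, of the expected library value guaranteed on all instances with $N$ rules and $\mathrm{OPT}_1\ge1/3$.

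**Theorem 3** *Let $K\ge2$, $N\ge K^2$ and $M\ge(10N)^{10}$. For all $n,j\ge1$,*
$$\mathrm{Val}=\Theta\Big(\min\Big\{\frac{n^2}K,\ \frac{n\log M}K,\ K^{-1/j}\Big\}\Big),$$
*with absolute constants. Exponential weights on the knockout credit attains this order with fewer than $4n$ evaluations per goal.*

The first term limits what groups of size $n$ reveal, however many goals there are. The second is the cost of signed pots. A constant value with groups smaller than $K$ takes $e^{\Omega(K/n)}$ goals, for every learner. The third is the cost of luck, and it applies even when every rule is run on every goal. For $j=1$ it is $1/K$, the order that the best single rule already attains. The number of windows needed does not raise the order of the evaluations per goal, because few entrants reach the late rounds.

The thresholds for a constant value do not rest on goals being met surely.

**Corollary 1** *Keep the conditions on $K$, $N$ and $M$, and assume only $\mathrm{OPT}\ge1/2$. There are absolute constants $c,c'>0$ such that a learner guarantees value $c$ whenever $n\ge\sqrt K+K/\log M$ and $j\ge c'\log K$. Guaranteeing any fixed positive value requires $n=\Omega(\sqrt K+K/\log M)$ and $j=\Omega(\log K)$.*

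## 5 RELATED WORK

**Credit for groups of samples.** Best-of-$k$ training (Walder & Karkhanis, 2025), MaxRL (Tajwar et al., 2026), TailRL (Ramasubramanian et al., 2026) and RuleForge ascend nonnegative combinations of the values of at most $n$ samples. Theorem 2(b) bounds this whole family. Designing a payment so that every equilibrium is a good cover goes back to Gairing (2009) and Filmus & Ward (2012), whose payments depend on the entire solution. Our proof of Theorem 1 uses their method of one inequality per goal.

**Unions from small intersections.** The closest earlier result is that of Linial & Nisan (1990). They used Chebyshev polynomials to show that, for $n\le\sqrt K$, the intersections of at most $n$ sets determine the size of a union of $K$ sets within a factor $\Theta(K/n^2)$. With exact statistics and exhaustive search over libraries, this already gives the ratio $\Omega(n^2/K)$ for noiseless verdicts. We obtain it from an on-policy reward. We also prove a matching bound for choosing a library, which does not follow from the hardness of valuing one. For general submodular values seen only on sets of size $n$, the limit is $n/K$ (Downie et al., 2023).

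The polynomial $D_n$ is the success probability of amplitude amplification (Brassard et al., 2002). The knockout credit borrows from Høyer et al. (2003) the idea of alternating amplification with error reduction. A logarithmic gain in range also appears in predicting unseen species (Orlitsky et al., 2016). Our lower bounds use moment matching, as in Wu & Yang (2019) and Tian et al. (2017).

**Oracles and selectors.** Cameron et al. (2016) showed that randomness inflates the score of the best solver in hindsight. Xu et al. (2026) use repeated runs to separate coverage from specialization in experiments, and Abdolmaleki et al. (2026) design portfolios for a modeled imperfect selector. To our knowledge, Theorem 3 is the first tight bound on what a given number of repeats can guarantee for the chosen library.

## 6 LIMITATIONS AND CONCLUSION

Our results are worst-case, the constants in Theorems 2 and 3 are loose, and we report no experiments. Stationarity is taken over all distributions on rules, which a neural writer need not reach. The sample bound in Theorem 3 is polynomial in the number of rules. Theorem 2(a) admits sampled rules, while RuleForge admits greedily after a prescreen.

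The learners of Theorem 3 cannot pool similar goals through their descriptions, and their $n$ counts every rule run on a goal. A loop that gets its library's verdicts for free can therefore exceed the first two terms, as in Theorem 2. It cannot exceed the third.

Within these limits, the question of what to reward has a sharp answer. The Shapley credit is optimal up to a constant among semivalues. Signed credits reach quadratically further, at an unavoidable cost in goals. No reward computed from verdicts guarantees a constant value until each goal has order $\log K$ windows.

## REFERENCES

Mojtaba Abdolmaleki, Stefanus Jasin, and Boyu Wang. Designing agentic AI workflow portfolios under imperfect selection and compute cost. *arXiv:2609.18126*, 2026.

Anonymous. Exactly verifiable reinforcement learning for LLM-written rules. Under review at *ICLR*, 2027.

Gilles Brassard, Peter Høyer, Michele Mosca, and Alain Tapp. Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305, 2002.

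Chris Cameron, Holger H. Hoos, and Kevin Leyton-Brown. Bias in algorithm portfolio performance evaluation. In *IJCAI*, 2016.

Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Andrew Downie, Bahman Gharesifard, and Stephen L. Smith. Submodular maximization with limited function access. *IEEE Transactions on Automatic Control*, 2023.

Yuval Filmus and Justin Ward. The power of local search: Maximum coverage over a matroid. In *STACS*, 2012.

Martin Gairing. Covering games: Approximation through non-cooperation. In *WINE*, 2009.

Peter Høyer, Michele Mosca, and Ronald de Wolf. Quantum search on bounded-error inputs. In *ICALP*, 2003.

Nathan Linial and Noam Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4), 1990.

Alon Orlitsky, Ananda Theertha Suresh, and Yihong Wu. Optimal prediction of the number of unseen species. *PNAS*, 113(47), 2016.

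Shrinivas Ramasubramanian et al. Tail-likelihood reinforcement learning. *arXiv:2609.02987*, 2026.

Fahim Tajwar et al. Maximum likelihood reinforcement learning. In *ICML*, 2026.

Kevin Tian, Weihao Kong, and Gregory Valiant. Learning populations of parameters. In *NeurIPS*, 2017.

Christian Walder and Deep Tejas Karkhanis. Pass@K policy optimization: Solving harder reinforcement learning problems. In *NeurIPS*, 2025.

Yihong Wu and Pengkun Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2), 2019.

Ziyang Xu et al. More programs or more rolls? Separating coverage from specialization in LLM harnesses. *arXiv:2609.35873*, 2026.

## GUIDE TO THE APPENDIX

Appendix A proves Theorem 1 and Appendix B proves Theorem 2. Appendix C analyzes the knockout credit. Appendix D proves the matching limits on every learner, and then Corollary 1.

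## A PROOF OF THEOREM 1

For $n\ge2$, the zeros of $\cos^2n\varphi$ give
$$1-D_n(p)=\prod_{i=1}^n\Big(1-\frac p{z_i}\Big),\qquad z_i=\sin^2\frac{(2i-1)\pi}{2n}.\tag{2}$$
The smallest root $z_1=z_n$ is repeated, and $\sum_i1/z_i=D_n'(0)=n^2$.

Put $y=Kp$, so that $\beta p=yz_1$. We always have $0\le D\le1$. For $y\le1$ we also have
$$y(2-y)\le D(p)\le\frac{\pi^2}4\,y\,e^{-y/2}.\tag{3}$$
The left side holds because Equation 2 gives $1-D\le(1-y)^2$. For the right side, convexity of $\arcsin$ gives $n\arcsin\sqrt{yz_1}\le\frac\pi2\sqrt y$, so $D\le\sin^2(\frac\pi2\sqrt y)$. Now use $\sin x\le xe^{-x^2/6}$ on $[0,\pi]$ and $\pi^2/12>1/2$.

Let $\alpha=1-(1-1/K)^K$ and $\lambda=(1-1/K)^{K-1}$. Since $K\ge6$, we have $\lambda\le(5/6)^5<4/\pi^2$. We claim that for every $p\in[0,1]$ and integer $\ell\ge0$,
$$1-(1-p)^K+\lambda D(p)\Big(\frac\ell y-1\Big)\ge\alpha\,\mathbf 1[\ell\ge1],\tag{4}$$
where the case $p=0$ is read as a limit.

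**The case $\ell=0$.** For $y\le1$, Equation 3 gives $\lambda D\le ye^{-y/2}\le1-e^{-y}$. For $y\ge1$ we have $\lambda D\le\lambda<1-1/e$. In both ranges $\lambda D\le1-(1-p)^K$.

**The case $\ell\ge1$.** Since $D\ge0$, it suffices to take $\ell=1$. Let
$$\xi=\frac{1-p}{1-1/K}=1+\frac{1-y}{K-1},\qquad S=\frac1K\sum_{i=0}^{K-1}\xi^i .$$
Then $(1-1/K)^K-(1-p)^K=\lambda(y-1)S$, so Equation 4 says $(y-1)(S-D/y)\ge0$. For $y\ge1$ we have $0\le\xi\le1$ and
$$KyS=\sum_{i<K}\xi^i+(K-1)(1-\xi^K)\ge K,$$
so $S\ge1/y\ge D/y$. For $y<1$, the bound $e^z\le1+2z$ on $[0,1]$ gives $\xi^i\le1+2(1-y)i/(K-1)$. Averaging over $i$ gives $S\le2-y$, which is at most $D/y$ by Equation 3.

**Summing over goals.** Apply Equation 4 with $p=p_g$ and with $\ell$ the number of rules of $O$ that meet $g$. By Equation 1, its expectation is
$$J_K(\pi)+\lambda\,\mathrm{reg}_O(\pi)\ge\alpha V(O).$$
This proves the first claim.

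For the second, let $\hat\mu_r$ be the mean verdict of $r$ over $j$ windows, and treat it as a graded score. Jensen's inequality gives $\mathbb E\max_{r\in O}\hat\mu_r\ge V(O)$. Given $g$, each $\hat\mu_r-\mu_r$ is subgaussian with variance proxy $1/(4j)$. So every library of at most $K$ rules satisfies
$$V(L)\ge\mathbb E\max_{r\in L}\hat\mu_r-\sqrt{\ln K/(2j)}.\tag{5}$$
The first claim, applied to $\hat\mu$, finishes the proof. ∎

## B PROOF OF THEOREM 2

**Lemma 1** *For the Shapley and Chebyshev credits with $n\ge2$, put $x=Rp$. Then $0\le D\le1$, $\ D+D^2/4\le x$ and $\omega\ge\max\{0,1-x\}$.*

**Proof.** The first claim is clear. In both cases $1-D=\prod_i(1-a_i)$ with $\sum_ia_i=x$ and $0\le a_i\le x/2$. This is immediate for the Shapley credit and follows from Equation 2 for the other. For $x\le1$ we get $D\ge1-e^{-x}\ge x-x^2/2$, which gives the bound on $\omega$. The second claim is trivial for $x\ge2$. For $x<2$, concavity of $\log(1-a)$ gives $1-D\ge(1-x/2)^2$. Hence $x/2\ge1-\sqrt{1-D}\ge D/2+D^2/8$. ∎

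**Proof of part (a).** Let $k=\lfloor K/T\rfloor$, so $k\ge RT$. Write $\int_t$ for the integral over the goals missed at the start of generation $t$. Let $p_t$ be the probability that the writer $\pi_t$ meets a goal, and put $x_t=Rp_t$ and $H_t=D(p_t)$. Define
$$U_t=\mathbb E\!\int_tH_t,\qquad Q_t=\mathbb E\!\int_tH_t^2,\qquad G_t=\mathbb E\!\int_t\big(1-(1-p_t)^k\big).$$
Then $G=\sum_tG_t$ equals $\mathbb E\,V(L_T)$. We may assume $G<\mathrm{OPT}/6$, since otherwise the claim holds.

*The mean credit is at most a function of the gain.* We have $D\le\min\{1,kp/T\}$ and $1-(1-p)^k\ge\frac12\min\{1,kp\}$. Split the goals at $p_t=1/k$ and apply Cauchy–Schwarz to those above, whose expected mass is at most $2G_t$. This gives
$$U_t\le2G_t,\qquad U_t\le2G_t/T+\sqrt{2G_tQ_t}.\tag{6}$$

*The mean credit stays large.* Take an optimal $O$ and a missed goal that it meets. If $p_t>1/(2R)$, this generation covers the goal with probability at least $1-e^{-1/2}>1/3$. Otherwise $D(p_t)/p_t\ge R/2$ by Lemma 1. Stationarity gives $\sum_{r\in O}u_r\le K\bar u$, so $\mathrm{OPT}\le3G+2KU_t/R$. Therefore
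$$U_t\ge u_0:=\frac{R\,\mathrm{OPT}}{4K}\quad\text{for every }t.$$

*The mean credit falls.* Average the inequalities $u_r(\pi_t)\le\bar u(\pi_t)$ over $r\sim\pi_{t+1}$. Since $\omega\ge0$, we obtain $\int_tH_t\ge\int_{t+1}x_{t+1}\,\omega(p_t)$. By Lemma 1,
$$x_{t+1}\omega(p_t)-H_{t+1}\ge\tfrac14H_{t+1}^2-\tfrac54x_tH_{t+1}\ge\tfrac18H_{t+1}^2-4x_t^2 .$$
A goal stays missed with probability $(1-p_t)^k$. With $y=kp_t$, the inequality $y^2\le e^y-1$ gives
$$x_t^2(1-p_t)^k\le T^{-2}y^2e^{-y}\le T^{-2}\big(1-(1-p_t)^k\big).$$
Taking expectations,
$$U_t-U_{t+1}\ge Q_{t+1}/8-4G_t/T^2.\tag{7}$$

*Counting generations.* Write $G=\varepsilon T^2u_0$. It suffices to show $\varepsilon\ge1/256$, so assume $\varepsilon\le1/4$. Let $Y_t=U_t+4T^{-2}\sum_{s\ge t}G_s$. Then $U_t\le Y_t\le2U_t$, and Equation 7 gives $Y_{t-1}-Y_t\ge Q_t/8\ge0$.

Call a generation $t\ge2$ *slow* if $Y_{t-1}\le2Y_t$. In a slow generation $Q_t/U_t^2\le64(1/Y_t-1/Y_{t-1})$. Dividing Equation 6 by $U_t$ then gives
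$$1\le\frac{2G_t}{Tu_0}+\sqrt{128\,G_t\Big(\frac1{Y_t}-\frac1{Y_{t-1}}\Big)} .$$
We sum over the slow generations and apply Cauchy–Schwarz. Their number is at most $2\varepsilon T+\sqrt{128G/u_0}\le13T\sqrt\varepsilon$.

Let $f$ generations after the first not be slow. Each at least halves $Y$, so $2^fu_0\le Y_1\le4G$ by Equation 6. Hence $f+1\le\frac32\,2^{f/2}\le3T\sqrt\varepsilon$. In total $T\le16T\sqrt\varepsilon$, as required. ∎

**Proof of part (b).** Each rule meets one private goal. Levels $1,\dots,T$ hold $m=4bT$ rules each, and level $T+1$ holds $K$ rules. A goal of level $t$ has mass $s_t=s_1(1-\frac1{2T})^{t-1}$.

Suppose the library holds no rule of level $t$ or higher when generation $t$ starts. Some rule of level $t$ has $\pi_r\le1/m$, so its expected credit is at least $Rs_t(1-\frac1{4T})>Rs_{t+1}$. Every rule of a higher level has expected credit at most $Rs_{t+1}$. A stationary writer is supported on rules of largest expected credit, so it never samples a higher level.

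By induction the final library avoids level $T+1$, and its value is at most $Tms_1$. On the other hand $\mathrm{OPT}\ge Ks_{T+1}\ge Ks_1/2$. This gives the ratio $8bT^2/K$.

A semivalue has $1-np\le\omega\le1$. Markov's inequality states that a polynomial of degree $d$ bounded by 1 on $[0,1]$ has derivative at most $2d^2$ in absolute value there. So $|\omega|\le1$ implies $\omega\ge1-2n^2p$. ∎

## C THE KNOCKOUT CREDIT ATTAINS THEOREM 3

**Lemma 2** *Let $O$ attain $\mathrm{OPT}_1$. Under the knockout credit, every writer has $0\le u_r\le R$ for all $r$, and*
$$52\,J_K(\pi)+\mathrm{reg}_O(\pi)\ge\frac R{2K}\,\mathrm{OPT}_1 .$$

**Proof.** If $h=0$, then $R=1$, $u_r=\mathbb E\mu_r$ and $\bar u\le J_K$, and the claim follows. Let $h\ge1$.

*The expected weights.* Fix $g$ and the first $\tau$ windows. Let $Z_k$ be the set of rules that pass the test of round $k$, so $Z_1\supseteq\dots\supseteq Z_h$. The entrants of a round come from disjoint sets of samples, so they are independent and identically distributed. Let $s_k$ be an entrant's expected weight after the test of round $k$. Put $f_k=2-s_k$ in a plain round and $f_k=4(1-s_k)$ in a signed round.

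Weights in plain rounds are 0 or 1, and the second entrant advances with probability $1-s_k$. In a signed round the weight is multiplied by an independent factor of mean $f_k$. By induction, the winner of a pair in round $k$ satisfies
$$\mathbb E\big[\text{weight}\cdot\mathbf 1[\text{rule}=r]\big]=\pi_r\,\mathbf 1[r\in Z_k]\,f_1\cdots f_k,\qquad s_k=\pi(Z_k)\,f_1\cdots f_{k-1}.$$
The maps $s(2-s)$ and $4s(1-s)$ send $[0,1]$ into itself, and $0\le s_{k+1}\le s_kf_k$. So every $s_k$ and every $s_kf_k$ lies in $[0,1]$. For $W=f_1\cdots f_h$ this gives
$$0\le W\le R,\qquad \pi(Z_h)W\le1,\qquad W\ge R\Big(1-\sum_ks_k\Big),\qquad s_k\le R_{k-1}\pi(Z_k).$$
The window $x_j$ is independent of the tests. Hence $u_r=\mathbb E_g\,u_r(g)$, where
$$u_r(g)=\mu_r(g)\,\mathbb E\big[\mathbf 1[r\in Z_h]\,W\big]\in[0,R].$$

*The mean credit is earned.* Let $J(g)$ be the expected largest $\mu_r(g)$ among $K$ samples. Let $p=\pi(Z_h)$, and let $q$ be the mean of $\mu_r(g)$ under $\pi$ conditioned on $Z_h$, with $q=0$ if $p=0$. Since $R\le K$,
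$$\sum_r\pi_ru_r(g)=\mathbb E[qpW]\le\mathbb E\big[q\min\{1,Kp\}\big]\le2\,\mathbb E\big[q\,(1-(1-p)^K)\big]\le2J(g).$$
The last step holds because a selector could run the first of the $K$ samples that lies in $Z_h$. Thus $\bar u\le2J_K$.

*A sure rule is paid unless the goal is already served.* Suppose $\mu_o(g)=1$ for some $o\in O$. Let $\theta=R^{-1/\tau}/5$ and $\gamma=\pi\{r:\mu_r(g)\ge\theta\}$. If $\tau=h$ then $R^{-1/\tau}\ge1/4$. If $\tau=j-1$ then $R^{-1/\tau}\ge R/K$, because $R\le K^{1-1/j}$. In both cases $\theta\ge R/(20K)$.

If $\gamma>1/(4R)$, then $J(g)\ge\theta(1-e^{-1/4})\ge R/(100K)$.

Otherwise use $\mathbb E\,s_k\le R_{k-1}(\gamma+\theta^{\tau_k})$. We have $\sum_{k\le k'}R_{k-1}\le R_{k'}$ and $R_k\le R^{\tau_k/\tau}$. Grouping the rounds by the value $i$ of $\tau_k$ gives
$$\sum_k\mathbb E\,s_k\le R\gamma+\sum_{i\ge1}R^{i/\tau}\theta^i\le\frac14+\sum_{i\ge1}5^{-i}=\frac12 .$$
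Rule $o$ passes every test almost surely, so $u_o(g)=\mathbb E\,W\ge R/2$.

In either case $50J(g)+\frac1K\sum_{r\in O}u_r(g)\ge R/(2K)$. The left side is nonnegative on all other goals. Averaging over $g$ and using $\bar u\le2J_K$ proves the lemma. ∎

**The parameters.** A signed round turns a bound $B\ge1$ on the absolute weights into $4B(1+B)\le8B^2$. So every credit has absolute value at most $8^{2^a}$. Let $a^*$ be the largest integer with $8^{2^{a^*}}\le M^{1/4}$, so $2^{a^*}=\Theta(\log M)$. Over the pairs with $2^h\le n$ and $0\le a\le\min\{h,a^*\}$, the sum $h+a$ takes every integer value from 0 to its maximum. We choose the largest such reach with $R\le K^{1-1/j}$. Then
$$R=\Omega\big(\min\{n^2,\ n\log M,\ K^{1-1/j}\}\big).$$

**Training.** For $M$ gain vectors in $[-\Gamma,\Gamma]^N$, exponential weights has total regret at most $\Gamma\sqrt{2M\ln N}$ against every coordinate (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Let $\nu_t$ be its distribution at goal $t$. The writer is $\pi_t=(1-\eta)\nu_t+\eta/N$ with $\eta=1/(16K)$.

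We give the last entrant's rule $r$ a gain equal to its credit divided by $\pi_{t,r}$, and all other rules a gain of 0. This vector has conditional mean $u(\pi_t)$, and its entries are bounded by $\Gamma=M^{1/4}N/\eta$. Also $\bar u(\pi_t)\le\langle\nu_t,u(\pi_t)\rangle+\eta R$. Therefore
$$\frac1M\sum_t\mathbb E\,\mathrm{reg}_O(\pi_t)\le\frac R{16K}+16KN\sqrt{2\ln N}\,M^{-1/4}\le\frac R{8K},$$
where we used $K^2\le N$, $2\ln N\le N$ and $M^{1/4}\ge256N^{5/2}$.

The learner outputs $K$ samples from a uniformly chosen $\pi_t$. By Lemma 2 and $\mathrm{OPT}_1\ge1/3$, their expected value is at least $\frac1{52}(\frac16-\frac18)R/K$. This is the lower bound on $\mathrm{Val}$. ∎

## D NO LEARNER DOES BETTER

Both constructions use $K^2$ rules and have $\mathrm{OPT}_1\ge1/2$. Any further rules meet no goal. For an integer $m\ge1$ and $b\in(0,1]$, let
$$p_i=b\sin^2\frac{i\pi}{2m},\qquad i=0,\dots,m,$$
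and let $\ell_0,\dots,\ell_m$ be the Lagrange basis at these nodes. The polynomial $C_m(2p/b-1)$ alternates between $+1$ and $-1$ on the nodes. The numbers $\ell_i'(0)$ alternate in sign, and so do the numbers $\ell_i(1)$ when $b<1$. Interpolating this polynomial therefore gives
$$\sum_i|\ell_i'(0)|=\frac{2m^2}b,\qquad \sum_i|\ell_i(1)|=C_m\Big(\frac2b-1\Big).\tag{8}$$

### D.1 THE LIMIT FROM THE GROUP SIZE

Let $w_i=\ell_i'(0)$ for $i\ge1$ and $\Lambda=\sum_{i\ge1}|w_i|\le2m^2/b$. Every polynomial $F$ of degree at most $m$ with $F(0)=0$ satisfies
$$F'(0)=\sum_{i\ge1}w_iF(p_i).\tag{9}$$
We will show $\mathrm{Val}=O((\Lambda+1)/K)$ for two choices of $(m,b)$. This is trivial if $\Lambda>K/2$, so assume $\Lambda\le K/2$.

**The instances.** They are noiseless, so extra windows reveal nothing. Divide the rules into $K$ blocks of size $K$.

In the *null* instance a goal has type $i\ge1$ with probability $|w_i|/K$. On such a goal each block is *active* independently with probability $1/2$. Each rule of an active block meets the goal independently with probability $p_i$, and no other rule does. With the remaining probability, which is at least $1/2$, no rule meets the goal.

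The instance *planted* at a block $O$ makes two changes. On a goal of type $i$, block $O$ is active exactly when $w_i<0$. And for each $r\in O$, a mass $1/(2K)$ of the unmet goals becomes goals that only $r$ meets. In this instance $\mathrm{OPT}_1\ge1/2$, and every library satisfies
$$V(L)\le\frac\Lambda K+\frac{|L\cap O|}{2K}.\tag{10}$$

**One goal reveals little.** Consider any randomized test that reads at most $n$ verdicts adaptively. Let $P(\mathbf v)$ be its acceptance probability on the verdict vector $\mathbf v$. Suppose active rules succeed with probability $p$ and blocks other than $O$ are active with probability $1/2$. Let $F(p)$ be the acceptance probability with $O$ active minus that with $O$ inactive. The other blocks contribute equally to both terms at first order in $p$, so
$$F(0)=0,\qquad F'(0)=\sum_{r\in O}\big(P(\mathbf e_r)-P(\mathbf 0)\big).$$
The acceptance probabilities in the planted and null instances thus differ by exactly
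$$\frac1{2K}\Big(F'(0)-\sum_{i\ge1}w_iF(p_i)\Big).\tag{11}$$
Given the active blocks, the test reads at most $n$ independent coins of bias $p$. Hence $F(p)=\sum_kc_k\binom nkp^k(1-p)^{n-k}$ with $|c_k|\le1$.

First take $m=n$ and $b=1$. Then $\Lambda\le2n^2$, and Equation 11 vanishes by Equation 9.

Next take $m=\lceil\ln(MK)\rceil=O(\log M)$ and $b=m/(16n)$, so $\Lambda\le32nm$. We need this choice only when $m<n$, since otherwise the first choice already gives $\Lambda=O(n\log M)$. The coefficient of $p^i$ in $F$ is $\binom ni$ times an $i$-th difference of the $c_k$, so its absolute value is at most $(2en/i)^i$. On $[0,b]$ the terms of degree above $m$ therefore sum to at most $\sum_{i>m}(e/8)^i\le e^{-m}$. Applying Equation 9 to the remaining terms bounds Equation 11 by $\Lambda e^{-m}/(2K)\le1/(MK)$ in absolute value.

**All goals reveal little.** With either choice, the learner's observations on one goal differ between the two instances by at most $1/(MK)$ in total variation, whatever its history. Coupling goal by goal, its outputs differ by at most $1/K$.

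Now draw the block $O$ uniformly. The output in the null instance is independent of $O$, so there $\mathbb E|L\cap O|\le1$. In the planted instance we get $\mathbb E|L\cap O|\le2$. By Equation 10, some planted instance has expected value at most $(\Lambda+1)/K$. This gives the terms $n^2/K$ and $n\log M/K$. ∎

### D.2 THE LIMIT FROM THE NUMBER OF WINDOWS

Take $m=j$, and choose $b\in(0,1)$ with $C_j(2/b-1)=2K-1$. Since $C_j(z)\le(2z)^j$ for $z\ge1$, we have $b\le4K^{-1/j}$. The numbers $\ell_i(1)$ sum to 1. By Equation 8 the positive ones then sum to $K$ and the negative ones to $1-K$. Define the probability distributions
$$\nu=\frac1K\sum_{\ell_i(1)>0}\ell_i(1)\,\delta_{p_i},\qquad \nu^*=\frac1K\Big(\delta_1+\sum_{\ell_i(1)<0}|\ell_i(1)|\,\delta_{p_i}\Big).$$
Every polynomial $F$ of degree at most $j$ has $F(1)=\sum_i\ell_i(1)F(p_i)$. So $\nu$ and $\nu^*$ have the same first $j$ moments.

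Draw a uniform set $O$ of $K$ rules. For each goal, draw the $\mu_r$ independently, from $\nu^*$ for $r\in O$ and from $\nu$ otherwise. Given the goal, let all verdicts be independent. The law of a rule's $j$ verdicts depends only on the first $j$ moments. Hence the verdicts of all rules on all $j$ windows have a law that does not depend on $O$. Any learner therefore has $\mathbb E|L\cap O|\le1$, for every $n$ and $M$.

Each rule of $O$ has $\mu_r=1$ with probability $1/K$, so $\mathrm{OPT}_1\ge1-(1-1/K)^K>1/2$. Every other success probability is at most $b$, so $V(L)\le b+|L\cap O|/K$. For some $O$ the expected value is thus at most $b+1/K\le5K^{-1/j}$. This completes the proof of Theorem 3. ∎

### D.3 PROOF OF COROLLARY 1

Both constructions have $\mathrm{OPT}\ge1/2$, which gives necessity.

For sufficiency, treat a goal together with its $j$ windows as one noiseless goal, which $r$ meets when $\hat\mu_r\ge1/4$. An optimal library has $\mathbb E\max_r\hat\mu_r\ge1/2$, so it meets at least a third of these new goals. A verdict on a noiseless goal can be reused as any number of windows. For $n\ge\sqrt K+K/\log M$, Theorem 3 therefore yields a library that meets an absolute constant fraction $c_0$ of the new goals in expectation. By Equation 5 its expected value is at least $c_0/4-\sqrt{\ln K/(2j)}$. This is at least $c_0/8$ once $j\ge32c_0^{-2}\ln K$. ∎
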